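\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Blow-up in a chemotaxis-consumption model]{A sharp growth threshold for blow-up in a chemotaxis-consumption model with small signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the chemotaxis-consumption model
$$\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v=-K(u,v)\,v$$
with Neumann conditions in a smooth bounded domain of $\mathbb R^N$, $N\ge1$, for rates $0\le K(u,v)\le C\Phi(u)$, where $\Phi$ is a given nondecreasing function. If
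$$\int^\infty\frac{dr}{r\log\log\Phi(r)}=\infty,$$
then every solution whose initial signal is below a constant depending only on the domain is global and bounded. If the integral converges, we construct in any ball such a rate, increasing in $u$ and depending also on $v$, and a solution with arbitrarily small signal that blows up in finite time. Hence consumption alone can cause blow-up, even in one dimension. Finally, for $K=u^s$ with $s\ge1$, we find a localized nonpositive bilinear control, arbitrarily small in $L^{(N+2)/2}$, which makes the cell density unbounded for all data whose two components are nonzero.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a smooth bounded domain with outer normal $\eta$. Cells of density $u(t,x)$ that move towards a chemical of concentration $v(t,x)$, and consume it at a rate $K\ge0$, are described by
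\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_tv-\Delta v=-K(u,v)v+fv1_{\Omega_c},\\[4pt]
\partial_\eta u=\partial_\eta v=0\ \text{ on }\partial\Omega,\quad u(0)=u^0,\quad v(0)=v^0.
\end{array}\right.
\end{equation}
Here $f$ is a bilinear control acting in a nonempty open set $\Omega_c\subset\Omega$. If $f\le0$, the chemical is only removed, and $v\le\|v^0\|_{L^\infty}$. We ask whether this is enough to keep $u$ bounded.

We first review the case $K=u$, $f=0$. Boundedness for small $\|v^0\|_{L^\infty}$ is proved in \cite{Tao}, and the smallness condition is relaxed in \cite{BK}. For large data, eventually smooth weak solutions are constructed in \cite{TW} in convex 3D domains, and in \cite{LW} in general smooth domains of any dimension. Recently, Shi, Wang and Yang \cite{SWY} obtained global classical solutions for large data in every dimension.

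The rates $K=u^s$, $s\ge1$, are studied in \cite{CG}. For these rates and $N=3$, Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GC1} treat optimal control of weak solutions, with $f\in L^q$ and $q>5/2$. Strong solutions are treated in \cite{GC2} under a regularity criterion. In \cite{GC1} the authors ask how the form of the consumption term affects regularity and boundedness. Their upper bound for $v$ uses only the positive part of $f$, so it survives any additional removal of the chemical. These two points motivate the present paper.

The blow-up results for consumption models that we know of modify the motion of the cells and supply the chemical through the boundary. They concern parabolic-elliptic systems with repulsion \cite{WW,AKK}, or with attraction and a diffusivity that decays at high densities (see the account in \cite{W26}). We know of no earlier example with linear diffusion, constant sensitivity and isolated boundary conditions.

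Our objective is to determine exactly how fast $K$ may grow if all solutions with small signal are to be global. The threshold is superexponential and independent of the dimension, and above it the consumption itself produces singularities. Superexponential rates are also studied in combustion systems without cross-diffusion; see \cite{HLV,WWang} for global existence results there.

\subsection{Main results}

Throughout, $K\in C^1([0,\infty)^2)$ is nonnegative, and $u^0,v^0\in W^{1,\infty}(\Omega)$ are nonnegative, with neither identically zero. Controls belong to $C^1([0,T)\times\overline\Omega)$ and vanish outside $\Omega_c$. Solutions are classical. We fix a continuous nondecreasing function $\Phi:[0,\infty)\to[e^e,\infty)$ and consider the condition
\begin{equation}\label{growth}
K(u,v)\le C\,\Phi(u)\quad\text{for some $C>0$ and all }u,v\ge0.
\end{equation}
The decisive quantity is
$$\mathcal I(\Phi)=\int_1^\infty\frac{dr}{r\log\log\Phi(r)}.$$
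Its finiteness is unaffected when $\Phi$ is multiplied by a constant $C\ge1$.

\begin{theorem}[\bf Boundedness]\label{A}
There is $\delta>0$, depending only on $\Omega$, such that the following holds whenever $\mathcal I(\Phi)=\infty$ and $K$ satisfies \eqref{growth}.
\begin{itemize}
\item[(a)] If $f=0$ and $\|v^0\|_{L^\infty}\le\delta$, then the solution of \eqref{P} is global and $u\in L^\infty((0,\infty)\times\Omega)$.
\item[(b)] Let the data be of any size and let $f$ be bounded. If the solution exists on $[0,T)$, $T<\infty$, and $v$ is uniformly continuous on $[0,T)\times\Omega$, then $u$ is bounded there.
\end{itemize}
\end{theorem}

\begin{theorem}[\bf Blow-up caused by consumption]\label{B}
Let $\Omega$ be a ball centered at $0$, and let $\mathcal I(\Phi)<\infty$, $s\ge1$ and $\varepsilon>0$. There is a nonnegative $k\in C^\infty([0,\infty)^2)$, nondecreasing in $u$, such that
$$K(u,v)=u^s+k(u,v)$$
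satisfies \eqref{growth} and has the following property. For some smooth positive radial data with $\|v^0\|_{L^\infty}\le\varepsilon$ and some $T<\infty$, the solution of \eqref{P} with $f=0$ satisfies
$$u(t,0)\to\infty\quad\text{as }t\uparrow T.$$
Moreover, $v$ extends continuously to $[0,T]\times\overline\Omega$, the solution is smooth there except at $(T,0)$, and $u\in L^\infty(0,T;L^p(\Omega))$ for all $p<\infty$.
\end{theorem}

\begin{corollary}[\bf The threshold]
Let $\Omega$ be a ball and $f=0$. All solutions with $\|v^0\|_{L^\infty}\le\delta$ are global for all rates satisfying \eqref{growth} if and only if $\mathcal I(\Phi)=\infty$.
\end{corollary}

For example, Theorem \ref{A} covers $K=\exp(u^p)$ for every $p\ge1$, while Theorem \ref{B} gives blow-up with $K\le C\exp(e^u)$. If $\Phi(r)=\exp\big(r^{(\log\log r)^\gamma}\big)$ for large $r$, then $\mathcal I(\Phi)=\infty$ exactly when $\gamma\le1$.

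In the model of \cite{GC1} with $\Omega_c=\Omega$, Theorem \ref{B} says that the smooth feedback $f=-k(u,v)$ causes blow-up. With a prescribed control, no symmetry and no special data are needed.

\begin{theorem}[\bf Blow-up by a small critical control]\label{C}
For all $T,\varepsilon>0$ there is $f\in C^\infty([0,T)\times\overline\Omega)$, vanishing outside $\Omega_c$, with
$$f\le0,\qquad\|f\|_{L^{(N+2)/2}((0,T)\times\Omega)}\le\varepsilon,$$
such that, for every rate $K=u^s$ with $s\ge1$ and all data as above, $u$ becomes unbounded at or before time $T$.
\end{theorem}

For $N=3$ the exponent is $5/2$. Thus a theory of bounded states cannot include the endpoint of the range $q>5/2$ used in \cite{GC1,GC2}, even for controls that keep $v$ bounded.

\begin{remark}
The following heuristic explains the threshold. Let $z=|x|^2/(4(T-t))$ and $H_0=(4\pi(T-t))^{-N/2}e^{-z}$. In the model linearized at $u=1$, removing a unit of chemical at $(t,x)$ lowers $v(T,0)$ by $H_0$ and raises $u(T,0)$ by $(z-N/2)H_0$. Distant removal therefore pushes cells towards the origin at little cost to the signal there. When $T-t\approx2^{-j}$, it can have a non-summable effect up to $z\approx\log j$. This is the paraboloid of Petrovskii's boundary regularity test \cite{Pe}. Acting on this time scale requires $\Phi(u)\gtrsim2^j$, so $-dv\approx d(\log u)/\log\log\Phi(u)$. Thus $\mathcal I(\Phi)$ measures the amount of signal spent on blow-up. \hfill$\square$
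\end{remark}

\begin{remark}
Sharpness refers to the class \eqref{growth}. The function $k$ is constructed, depends on both variables, and is not claimed to be monotone in $v$. We do not know whether a rate depending only on $u$ can cause blow-up. For large signals, Theorem \ref{A} gives only the criterion (b). \hfill$\square$
\end{remark}

The proof of Theorem \ref{A} combines a signal-dependent weight, as in \cite{Tao}, with a backward heat kernel, which is also used in \cite{SWY} to analyze the signal at a terminal point. For Theorem \ref{B} we build the solution first and read off the nonlinearity afterwards, in the spirit of the counterexamples of Pierre and Schmitt \cite{PS}.

Section \ref{S2} collects the tools. Theorems \ref{A}, \ref{B} and \ref{C} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}, respectively.

\section{Preliminary results}\label{S2}

The first lemma is standard local theory.

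\begin{lemma}[see \cite{Am,Tao}]\label{local}
Let $T\in(0,\infty]$. Problem \eqref{P} has a unique maximal classical solution on $[0,T_{\max})$, with $0<T_{\max}\le T$. Both components are positive for $t>0$. If $T_{\max}<T$, then $u$ is unbounded on $(0,T_{\max})\times\Omega$.
\end{lemma}

Let $P_t$ be the Neumann heat semigroup of $\Omega$ and $\mathcal H(t,x,y)$ its kernel. The next estimate is due to Li and Yau for convex boundaries and to J.~Wang in general.

\begin{lemma}[\cite{LY,JW}]\label{LY}
There are $\alpha\ge1$ and $C>0$, depending only on $\Omega$, such that
$$\frac{|\nabla_x\mathcal H|^2}{\mathcal H}\le\alpha\Delta_x\mathcal H+\frac Ct\,\mathcal H\qquad\text{for }0<t\le1.$$
\end{lemma}

Given a \emph{pole} $(t_*,x_*)$ and a time $t$ with $\theta=t_*-t\in(0,1]$, we write
$$H(t,x)=\mathcal H(\theta,x,x_*),\quad b=\nabla\log H,\quad\av g=\int_\Omega gH\,dx,\quad\|g\|=\av{|g|^2}^{1/2}.$$
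If $\partial_\eta g=0$ and $F\cdot\eta=0$ on $\partial\Omega$, then
\begin{equation}\label{rules}
\frac d{dt}\av g=\av{\partial_tg-\Delta g},\qquad\av{\nabla\cdot F}=-\av{F\cdot b}.
\end{equation}

\begin{lemma}\label{PH}
There is $C=C(\Omega)$ such that, for all $g\in H^1(\Omega)$,
$$\|g-\av g\|^2\le C\theta\|\nabla g\|^2,\qquad\|gb\|^2\le C\|\nabla g\|^2+C\theta^{-1}\|g\|^2.$$
\end{lemma}

\begin{proof}[\bf Proof]
By density we may take for $g$ a finite sum of Neumann eigenfunctions. The boundary condition gives $\partial_\eta|\nabla P_tg|^2\le C_\Omega|\nabla P_tg|^2$. Choose a smooth $\phi>0$ on $\overline\Omega$ with $\partial_\eta\phi\le-C_\Omega\phi$. Then $h=\phi|\nabla P_tg|^2$ satisfies $\partial_th-\Delta h\le Ch$ and $\partial_\eta h\le0$. By comparison, $|\nabla P_tg|^2\le CP_t|\nabla g|^2$ for $t\le1$. Hence
$$P_\theta(g^2)-(P_\theta g)^2=2\int_0^\theta P_{\theta-t}|\nabla P_tg|^2\,dt\le C\theta P_\theta|\nabla g|^2,$$
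which is the first inequality. Next, multiplying the estimate of Lemma \ref{LY} by $g^2$ and integrating gives $\|gb\|^2\le-2\alpha\av{g\nabla g\cdot b}+C\theta^{-1}\|g\|^2$. Young's inequality gives the second one.
\end{proof}

\section{Boundedness below the threshold}\label{S3}

Both parts of Theorem \ref{A} follow from an estimate in which the consumption is an arbitrary function $\mu$ between $0$ and $\Phi(u)$.

\begin{theorem}\label{apriori}
There is $\delta=\delta(\Omega)\in(0,1/4]$ with the following property. Let $\mathcal I(\Phi)=\infty$ and $\theta_0=t_*-t_0\in(0,1]$. Suppose that $u>0$ and $w$ solve, classically on $[t_0,t_*]\times\overline\Omega$,
$$\partial_tu-\Delta u=\nabla\cdot\big(u(\nabla w+\beta)\big),\qquad\partial_tw-\Delta w=\mu,$$
with $\partial_\eta u=\partial_\eta w=\beta\cdot\eta=0$ on $\partial\Omega$, and that
$$0\le w\le\delta,\qquad\theta_0|\beta|^2\le\delta^2,\qquad0\le\mu\le\Phi(u).$$
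Then $\|u(t_*)\|_{L^\infty}$ is bounded in terms of $\Omega$, $\Phi$, $\theta_0$ and an upper bound for $\|u(t_0)\|_{L^2}$.
\end{theorem}

We fix $x_*\in\Omega$ and work with the pole $(t_*,x_*)$. In the next three lemmas, constants depend only on $\Omega$.

\subsection{A weighted energy inequality}

Let $B\ge11$ and $2B\delta\le1$. The function $\phi(w)=1+(\delta-w)+B(\delta-w)^2$ satisfies $1\le\phi\le2$, $-2\le\phi'\le-1$ and $\phi''=2B$ on $[0,\delta]$. Set
\begin{gather*}
F=\nabla w+\beta,\qquad a=\av u,\qquad y=u-a,\qquad E=\av{y^2\phi(w)},\\
S=a^2+E,\qquad V=\|w-\av w\|^2,\qquad I=|\av{F\cdot b}|,\\
X=\|\nabla u\|,\qquad Y=\|y\nabla w\|,\qquad Z=\big(\|\nabla w\|^2+\delta^2/\theta_0\big)^{1/2}.
\end{gather*}
By \eqref{rules},
\begin{equation}\label{V}
\av w'=\av\mu,\qquad V'\le2\delta\av\mu-2Z^2+2\delta^2/\theta_0.
\end{equation}
Consequently $\int_{t_0}^{t_*}\av\mu\,dt\le\delta$ and $\int_{t_0}^{t_*}Z^2dt\le1$.

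\begin{lemma}
One can choose $B$, $C_1\ge1$ and $\delta\le1/(2C_1)$ so that
\begin{align}
E'&\le-X^2-\av{y^2\mu}+C_1a^2Z^2,\label{E}\\
(\log S)'&\le2I+CZ^2.\label{S}
\end{align}
\end{lemma}

\begin{proof}[\bf Proof]
From \eqref{rules} we get $a'=-\av{uF\cdot b}$ and
\begin{align*}
E'={}&-2\av{\phi|\nabla u|^2}-2BY^2+\av{y^2\phi'\mu}-4\av{y\phi'\nabla u\cdot\nabla w}\\
&-2\av{uF\cdot(\phi\nabla u+y\phi'\nabla w+y\phi b)}-2a'\av{y\phi}.
\end{align*}
Lemma \ref{PH} gives $\|y\|\le C\theta^{1/2}X$, $\|yb\|\le CX$ and $\|b\|\le C\theta^{-1/2}$. Therefore
$$E'\le-2X^2-2BY^2-\av{y^2\mu}+8XY+C\|uF\|(X+Y).$$
Also $\|F\|\le2Z$ and $\|uF\|\le Y+C\delta X+2aZ$. These constants are independent of $B$ and $\delta$. Taking $B$ large and then $\delta$ small, Young's inequality gives \eqref{E} with $C_1$ independent of $\delta$. We then decrease $\delta$ so that $2C_1\delta\le1$.

Finally, $a'=-a\av{F\cdot b}-\av{F\cdot yb}\le aI+CXZ$. Together with \eqref{E}, this gives $S'\le2a^2I+Ca^2Z^2$, and \eqref{S} follows.
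\end{proof}

\subsection{A pointwise regularity criterion}

The term $\av{y^2\mu}$ in \eqref{E} absorbs the consumption that takes place where $u$ is well above its mean. This lets us evaluate $\Phi$ at a single level, although only an $L^2$ average of $u$ is controlled.

\begin{lemma}\label{criterion}
There is $A\ge2$ with the following property. Let $\bar t\in[t_0,t_*)$ and $\bar\theta=t_*-\bar t$. If $\Lambda\ge AS(\bar t)^{1/2}$ and $\bar\theta\,\Phi(2\Lambda)\le1$, then $u(t_*,x_*)\le\Lambda$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $[\bar t,\hat t)\subset[\bar t,t_*)$ be the maximal interval on which $a<\Lambda$. There we have $y^2\ge\Lambda^2$ on $\{u\ge2\Lambda\}$, so
$$\av\mu\le\Lambda^{-2}\av{y^2\mu}+\Phi(2\Lambda).$$
By \eqref{V} and \eqref{E}, the function $R=\Lambda^{-2}E+C_1V$ satisfies
$$R'\le-\Lambda^{-2}X^2-C_1Z^2+2/\bar\theta,\qquad R(\bar t)\le2.$$
Lemma \ref{PH} then provides $\gamma=\gamma(\Omega)\in(0,1/2]$ such that $R'+\gamma R/\theta+Z^2/2\le2/\bar\theta$. Multiplying by $\theta^{-\gamma}$ and integrating, we obtain
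$$\int_{\bar t}^{\hat t}\theta^{-\gamma}Z^2dt\le12\,\bar\theta^{-\gamma}.$$
Since $I\le C\theta^{-1/2}Z$, the Cauchy--Schwarz inequality gives $\int_{\bar t}^{\hat t}I\,dt\le C$. By \eqref{S}, $S\le C_2S(\bar t)$ on $[\bar t,\hat t)$, with $C_2\ge1$ independent of $A$. For $A=2C_2^{1/2}$ this implies $a\le\Lambda/2$. Hence $\hat t=t_*$, and $u(t_*,x_*)=\lim_{t\uparrow t_*}a(t)\le\Lambda$.
\end{proof}

\subsection{Growth across dyadic scales}

Let $t_j=t_*-2^{-j}\theta_0$. We write $w=\sum_{j\ge0}w_j$, where $w_j$ solves the Neumann heat equation with source $\mu1_{[t_j,t_{j+1}]}$, with $w_0(t_0)=w(t_0)$ and $w_j(t_0)=0$ for $j\ge1$. Then $0\le w_j\le\delta$, and $w_j=0$ before $t_j$. The mean $\av{w_j}$ is nondecreasing, and is constant after $t_{j+1}$. The numbers
$$\varepsilon_j=\av{w_j}(t_{j+1})+(j+2)^{-2}$$
therefore satisfy $\varepsilon_j\le1/2$ and $\sum_j\varepsilon_j\le1$.

\begin{lemma}\label{scales}
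For every $n\ge0$,
$$\log S(t_n)\le\log S(t_0)+C+C\sum_{j<n}\varepsilon_j\log(j+2).$$
\end{lemma}

\begin{proof}[\bf Proof]
We have $\int_{t_0}^{t_*}|\av{\beta\cdot b}|\,dt\le C$. By \eqref{S}, it is enough to show that
\begin{equation}\label{piece}
\int_{t_j}^{t_*}|\av{\nabla w_j\cdot b}|\,dt\le C\varepsilon_j\log(j+2).
\end{equation}
Let $g=w_j+\varepsilon_j$, so that $0<g\le1$ and $\av g\le2\varepsilon_j$. Since $\partial_tg-\Delta g\ge0$,
$$\frac d{dt}\av{g\log(e/g)}\ge\av{|\nabla g|^2/g}.$$
The function $r\log(e/r)$ is positive, concave and increasing on $(0,1]$. Jensen's inequality thus gives
$$\int_{t_j}^{t_{j+2}}\av{|\nabla g|^2/g}\,dt\le2\varepsilon_j\log\frac e{2\varepsilon_j}\le C\varepsilon_j\log(j+2).$$
Applying Lemma \ref{PH} to $\sqrt g$, we find
$$|\av{\nabla g\cdot b}|\le\av{|\nabla g|^2/g}+\av{g|b|^2}\le C\av{|\nabla g|^2/g}+C\varepsilon_j/\theta.$$
This bounds the part of \eqref{piece} over $[t_j,t_{j+2}]$.

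After $t_{j+1}$, the quantity $\av{\nabla w_j\cdot b}=-\int_\Omega w_j\Delta H\,dx$ is constant, because $w_j$ and $\Delta H$ solve the forward and backward Neumann heat equations. The intervals $[t_{j+1},t_{j+2}]$ and $[t_{j+2},t_*]$ have the same length, so \eqref{piece} follows.
\end{proof}

\subsection{Proof of Theorems \ref{apriori} and \ref{A}}

\begin{proof}[\bf Proof of Theorem \ref{apriori}]
We have $S(t_0)\le C(\Omega,\theta_0)\|u(t_0)\|_{L^2}^2$. By Lemma \ref{scales},
$$2AS(t_n)^{1/2}\le r_n:=r_0\exp\Big(C_3\sum_{j<n}\varepsilon_j\log(j+2)\Big),$$
where $C_3=C_3(\Omega)$, and $r_0\ge1$ depends only on the quantities in the statement.

Suppose that $n\ge4$ and that $\Phi(r_j)>2^j$ for $4\le j<n$. For these $j$ we have $\log\log\Phi(r_j)\ge\frac12\log(j+2)$. Hence
$$\int_{r_4}^{r_n}\frac{dr}{r\log\log\Phi(r)}\le\sum_{4\le j<n}\frac{2\log(r_{j+1}/r_j)}{\log(j+2)}\le2C_3.$$
Since $r_4\le5^{C_3}r_0$ and $\mathcal I(\Phi)=\infty$, we get $r_n\le r_*$, where $r_*$ depends only on $r_0$, $C_3$ and $\Phi$.

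It follows that $\Phi(r_j)>2^j$ cannot hold for all $j\ge4$. At the first $n\ge4$ with $\Phi(r_n)\le2^n$ we still have $r_n\le r_*$. Lemma \ref{criterion}, with $\bar t=t_n$ and $\Lambda=r_n/2$, gives $u(t_*,x_*)\le r_*$. The point $x_*$ was arbitrary.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{A}]
In both cases $v$ is bounded. After multiplying $\Phi$ by a constant, we may assume that $\mu:=Kv\le\Phi(u)$.

(a) Take $w=\delta-v$ and $\beta=0$. Integration by parts and $B\ge11$ give
$$\frac d{dt}\int_\Omega u^2\phi(w)\le\int_\Omega\big(-2|\nabla u|^2+12u|\nabla u||\nabla w|-(2B-4)u^2|\nabla w|^2\big)\le0.$$
So $\|u(t)\|_{L^2}$ is bounded uniformly in time. Fix $\theta_0<\min\{1,T_{\max}\}$ and apply Theorem \ref{apriori} for all $t_*\in(\theta_0,T_{\max})$. Lemma \ref{local} completes the proof.

(b) For $0<\bar t<t<T$, let $w(t)=\int_{\bar t}^tP_{t-t'}\mu(t')\,dt'\ge0$. Then
$$v(t)+w(t)=P_{t-\bar t}\,v(\bar t)+\int_{\bar t}^tP_{t-t'}(fv)(t')\,dt'.$$
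By the uniform continuity of $v$, we can fix $\bar t$ so close to $T$ that $w\le\delta$. The same formula shows that $\beta=-\nabla(v+w)$ is bounded. Choose $\theta_0<\min\{1,(T-\bar t)/2\}$ with $\theta_0|\beta|^2\le\delta^2$, and apply Theorem \ref{apriori} for $t_*\in(T-\theta_0,T)$. The times $t_0=t_*-\theta_0$ stay in a compact subset of $(\bar t,T)$, so the bound is uniform.
\end{proof}

\section{Blow-up above the threshold}\label{S4}

The notation of this section is independent of that of Section \ref{S3}. Let
$$\nu=\frac N2,\quad\sigma=\frac{|x|^2}4,\quad\theta=T-t,\quad\rho=\sigma+\theta,$$
$$\tau=-\log\rho,\quad\xi=\frac\sigma\rho\in[0,1],\quad z=\frac\sigma\theta=\frac\xi{1-\xi}.$$
On radial functions, $\Delta=\sigma\partial_\sigma^2+\nu\partial_\sigma$. In the coordinates $(\tau,\xi)$,
\begin{equation}\label{coord}
\rho\partial_\sigma=-\partial_\tau+(1-\xi)\partial_\xi,\qquad\rho\partial_\theta=-\partial_\tau-\xi\partial_\xi.
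\end{equation}
The first equation of \eqref{P} holds whenever, for some smooth function $q$,
\begin{equation}\label{q}
u=q+\frac\sigma\nu q_\sigma,\qquad uv_\sigma=u_\sigma+\frac1\nu q_\theta.
\end{equation}
To see this, apply $\sigma^{1-\nu}\partial_\sigma(\sigma^\nu\,\cdot\,)$ to the second identity. We will choose $q$ so that the resulting consumption
$$\mu=\Delta v-\partial_tv=\Delta v+v_\theta$$
is a positive function of $(u,v)$, increasing in $u$.

\subsection{Self-similar solutions of the linearized problem}

Let $L$ be a large parameter. We call a smooth function of $(\xi,L)\in[0,1]\times[L_0,\infty)$ a \emph{profile} if it and each of its derivatives are $O(e^{2L})$. In the next lemma, $U$ represents the gain of density and $W$ the loss of signal.

\begin{lemma}\label{profiles}
There are profiles $c=c(L)\asymp1/L$, $\widetilde Q$, $\widetilde U$, $\widetilde W$ and $\widetilde m$ such that, for each fixed large $L$, the functions $Q=\tau+\widetilde Q$, $U=\tau+\widetilde U$ and $W=c\tau+\widetilde W$ satisfy
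\begin{gather}
U=Q+\frac\sigma\nu Q_\sigma,\qquad U_\sigma+\frac1\nu Q_\theta=-W_\sigma,\qquad-W_\theta-\Delta W=\frac{\widetilde m}\rho,\label{lin}\\
\widetilde m\ge e^{-2L},\qquad\widetilde W_\xi-c\widetilde U_\xi\ge\frac{c^2}N,\qquad\frac{\widetilde W_\xi}c\ge\max\Big\{1,\frac{2|\widetilde m_\xi|}{\widetilde m}\Big\}.\label{signs}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof]
\noindent{\bf Step 1 (Construction).} Let $\omega(z)=z^{\nu-1}e^{-z}/\Gamma(\nu)$, $[g]=\int_0^\infty g\omega\,dz$, and
\begin{equation}\label{T1}
\T g(z)=\frac1{\omega(z)}\int_z^\infty g\omega=\int_0^\infty\Big(1+\frac yz\Big)^{\nu-1}e^{-y}g(z+y)\,dy.
\end{equation}
Then $(\T g)'+\frac{\nu-1}z\T g=\T g-g$. If $[g]=0$, we also have
\begin{equation}\label{T2}
\T g(z)=-z\int_0^1y^{\nu-1}e^{z(1-y)}g(zy)\,dy.
\end{equation}
Let $\chi$ be the fourth power of a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $0\le\chi'\le C\chi^{3/4}$. Define
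$$\widetilde m=M\big(\chi(z-L)+e^{-2L}\big),\qquad m=\frac{\widetilde m}{1+z},\qquad c=[m],$$
where $M=M(L)$ is determined by $[(z-\nu)m]=1$. Estimating these integrals gives $M\asymp L^{1-\nu}e^L$, $|M^{(j)}|\le C_jM$ and $c\asymp1/L$.

Put $p=\T(m-c)$ and $\hat p=\T(p-1)$. By Fubini's theorem, $[p]=[z(m-c)]=1$. Thus $\T$ is applied both times to a function of zero mean. We set
$$W=-c\log\theta+\int_0^zp\,\frac{dy}y,\qquad U=-\log\theta+\int_0^z(\hat p-p)\frac{dy}y,\qquad Q=U+\frac1\nu-\frac{\hat p}z.$$
The differential equation for $\T g$ gives
$$-\theta W_\theta=p+c,\quad\theta\Delta W=p+c-m,\quad\sigma Q_\sigma=-1+\frac{\nu\hat p}z,\quad\theta Q_\theta=-\frac{\nu\hat p}z.$$
Since $\sigma(U+W)_\sigma=\hat p$, the identities \eqref{lin} follow.

\medskip\noindent{\bf Step 2 (Regularity).} Use \eqref{T2} for $z\le2$, and \eqref{T1} in the variable $1/z$ for $z\ge1$. They show that, on functions of zero mean, $\T$ is bounded in every $C^j$ norm with respect to $\xi\in[0,1]$. Since $m$ and $c$ are profiles, so are $p$ and $\hat p$. Both vanish at $\xi=0$, and at $\xi=1$ they equal $-c$ and $-1-c$, respectively. Hence the numerators in
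$$\widetilde W_\xi=\frac{p+c\xi}{\xi(1-\xi)},\qquad\widetilde U_\xi=\frac{\hat p-p+\xi}{\xi(1-\xi)}$$
vanish at both endpoints. Therefore $\widetilde W$, $\widetilde U$ and $\widetilde Q$ are profiles.

\medskip\noindent{\bf Step 3 (Inequalities).} The first inequality in \eqref{signs} is clear. For the others, note that
$$\xi(1-\xi)(\widetilde W_\xi-c\widetilde U_\xi)=(1+c)p-c\hat p=\T g,\qquad g=(1+c)m-c(p+c),$$
and that $[g]=0$.

Let $z\le L$. Then $\widetilde m_\xi=0$ and $m\le Me^{-2L}\le c^2/4$. By \eqref{T2}, $p\ge0$, so $\widetilde W_\xi\ge c$ and $g\le-c^2/2$. Using \eqref{T2} again, $\T g\ge c^2z/N\ge c^2\xi(1-\xi)/N$.

Let $z\ge L$. By \eqref{T1}, $\T m\asymp M/z$ and $\T1=1+O(1/z)$. Hence $p+c$ and $p+c\xi$ are both comparable to $M/z$, and $\T(p+c)\le CM/z$. Since $c$ is small, $\T g\asymp M/z$. Thus $\widetilde W_\xi$ and $\widetilde W_\xi-c\widetilde U_\xi$ are comparable to $M$. Finally, $\chi'\le C\chi^{3/4}$ gives $|\widetilde m_\xi|/\widetilde m\le CL^2e^{L/2}=o(M)$.
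\end{proof}

\subsection{An exact solution near the singular point}

We first choose the blow-up rate. Let $h_0(y)$ be the length of the interval $\{r\ge0:\log\log\Phi(e^r)\le y\}$. This function is nondecreasing, and Fubini's theorem gives
$$\int_1^\infty h_0(y)y^{-2}dy=\mathcal I(\Phi)<\infty.$$
In particular $h_0(y)=o(y)$, and so $\Phi(r)\ge e^r$ for large $r$. Take a nonnegative $\vartheta\in C_c^\infty(1,2)$ with integral $1$, and define
$$h(y)=\log y+\int h_0(y+y')\vartheta(y')\,dy',\qquad\psi(\tau)=h(\log\tau),\qquad\lambda=\psi'.$$
For large $y$ we have $h(y)=o(y)$, $h'(y)\ge1/y$ and $|h^{(j)}(y)|\le C_jy$. Integration by parts gives $\int^\infty h'(y)y^{-1}dy<\infty$. Therefore, for large $\tau$ and all $j\ge0$,
\begin{equation}\label{lambda}
\lambda\ge\frac1{\tau\log\tau},\qquad|\lambda^{(j)}|\le C_j\frac{\log\tau}{\tau^{1+j}},\qquad\int^\infty\frac{\lambda}{\log\tau}\,d\tau<\infty.
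\end{equation}
Moreover $h(y)-h_0(y+1)\to\infty$. Hence, for every fixed $A>0$,
\begin{equation}\label{Phi}
\Phi\big(e^{\psi(\tau)}/A\big)\ge e^{2\tau}\quad\text{for large }\tau.
\end{equation}

From now on, all profiles are evaluated at $L=\frac1{20}\log\tau$, so that $e^{2L}=\tau^{1/10}$. Derivatives of $Q$, $U$ and $W$ are still taken with $L$ frozen. The symbol $\R$ denotes any smooth function of $(\tau,\xi)$ which, together with each of its derivatives, is $O(\tau^{-3/2})$. By \eqref{lambda}, for any profiles $g$ and $g_1$, the function $\lambda g$ and its derivatives are $O(\tau^{-4/5})$, and
\begin{equation}\label{calc}
\partial_\tau(\lambda g)=\R,\qquad\lambda^2gg_1=\R.
\end{equation}
We also write $J(g)=g_\sigma v_\theta-g_\theta v_\sigma$.

\begin{lemma}\label{inner}
Let $v_*>0$. There is a smooth solution $(q,u,v)$ of \eqref{q}, defined for $\xi\in[0,1]$ and large $\tau$, such that $v\to v_*$ uniformly as $\tau\to\infty$ and
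\begin{equation}\label{asym}
\begin{gathered}
u=e^\psi(1+\lambda\widetilde U+\R),\qquad\mu=e^\tau(\lambda\widetilde m+\R),\\
v_\tau=-c\lambda+\R,\qquad v_\xi=-\lambda\widetilde W_\xi+\R.
\end{gathered}
\end{equation}
Let $\mu_\kappa=\mu-\kappa u^sv$. For large $\tau$, uniformly in $\kappa\in[0,1]$:
\begin{itemize}
\item[(i)] $u$ and $\mu_\kappa$ are positive, have positive $\tau$-derivatives and tend to infinity as $\tau\to\infty$, while $v_\tau<0$.
\item[(ii)] $J(u)<0$ and $J(\mu_\kappa)<0$.
\item[(iii)] For $b>v_*$ close to $v_*$, the set $\{v=b\}$ is a graph $\tau=\tau(\xi)$ over $[0,1]$, with $|d\tau/d\xi|\le\tau^{1/5}$. Along it, $u$ and $\mu_\kappa$ are strictly decreasing in $\xi$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
\noindent{\bf Step 1 (Construction).} Let $q=e^\psi(1+\lambda\widetilde Q)$ and define $u$ by \eqref{q}. By \eqref{coord}, \eqref{lin} and \eqref{calc}, $u$ has the stated form, and
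$$\frac\rho u\Big(u_\sigma+\frac1\nu q_\theta\Big)=\lambda\rho\Big(U_\sigma+\frac1\nu Q_\theta\Big)+\R=-\lambda\rho W_\sigma+\R.$$
The function $c\lambda$ is integrable by \eqref{lambda}, so we can set
$$v^a=\int_\tau^\infty c\lambda\,d\tau'-\lambda\widetilde W.$$
Then also $\rho v^a_\sigma=-\lambda\rho W_\sigma+\R$. Thus $(u_\sigma+q_\theta/\nu)/u-v^a_\sigma=R/\rho$, with $R$ of type $\R$. On a small square $[0,\sigma_1]^2\setminus\{0\}$, define
$$v=v^a+E+\text{const},\qquad E(\sigma,\theta)=-\int_\sigma^{\sigma_1}\frac R\rho(\sigma',\theta)\,d\sigma'.$$
Now \eqref{q} holds exactly.

Every derivative of $E$ of order $j\ge1$ in $(\sigma,\theta)$ is $O(\tau^{-3/2}\rho^{-j})$. This is immediate if it contains $\partial_\sigma$. Otherwise it follows from
$$\int_\rho^{2\sigma_1}|\log r|^{-3/2}r^{-1-j}dr\le C_j\tau^{-3/2}\rho^{-j}.$$
Hence $E_\tau$ and $E_\xi$ are of type $\R$, which gives the formulas for $v_\tau$ and $v_\xi$. They show that $v$ has a limit as $\tau\to\infty$, independent of $\xi$. We choose the constant so that this limit is $v_*$. Finally,
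$$\rho\mu=\xi(\rho\partial_\sigma-1)(\rho v_\sigma)+\nu\rho v_\sigma+\rho v_\theta=-\lambda\rho(\Delta W+W_\theta)+\R=\lambda\widetilde m+\R.$$

\medskip\noindent{\bf Step 2 (Signs).} Since $u=\tau^{o(1)}$, we have $\rho u^sv=\R$. So $\mu_\kappa$ has the same expansion as $\mu$. By \eqref{signs} and \eqref{lambda}, both $\lambda\widetilde m$ and $c^2\lambda$ exceed $\tau^{-6/5}$ for large $\tau$. Consequently,
\begin{gather*}
(\log u)_\tau=\lambda+\R,\qquad(\log u)_\xi=\lambda\widetilde U_\xi+\R,\qquad\frac{v_\xi}{v_\tau}=(1+o(1))\frac{\widetilde W_\xi}c,\\
(\log\mu_\kappa)_\tau=1+o(1),\qquad(\log\mu_\kappa)_\xi=(1+o(1))\frac{\widetilde m_\xi}{\widetilde m}+o(1).
\end{gather*}
This proves (i) and the description of the level sets.

The derivative along a level set is $\mathcal D=\partial_\xi-(v_\xi/v_\tau)\partial_\tau$, and \eqref{coord} gives $\rho^2J(g)=-v_\tau\mathcal Dg$. The last inequality in \eqref{signs} implies $\mathcal D\log\mu_\kappa<0$. The second one gives
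$$-v_\tau\mathcal D\log u=-\lambda^2(\widetilde W_\xi-c\widetilde U_\xi)+O(\lambda\tau^{-7/5})<0.$$
This proves (ii) and (iii).
\end{proof}

\subsection{Extension up to the boundary}

We say that a function $g(\sigma,\theta)$ has \emph{property} (M) at a point if, near that point, the map $(u,v)$ is injective and $g=G(u,v)$ for a smooth $G$ with $\partial_uG>0$. By the inverse function theorem, (M) holds wherever $J(u)<0$ and $J(g)<0$, because then $\partial_uG=J(g)/J(u)$.

Write $\overline\Omega=\{\sigma\le\sigma_\Omega\}$ and take $v_*=\varepsilon/2$.

\begin{lemma}\label{outer}
For small $\theta_0>0$, there is a smooth positive solution $(u,v)$ of the first equation of \eqref{P} on $D=([0,\sigma_\Omega]\times[0,\theta_0])\setminus\{0\}$ with the following properties.
\begin{itemize}
\item[(i)] Near the origin it is the pair of Lemma \ref{inner}, up to multiplication of $(\sigma,\theta)$ and of $u$ by constants.
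\item[(ii)] $u_\sigma=v_\sigma=0$ at $\sigma=\sigma_\Omega$, and $v_*<v\le\varepsilon$ on $D$.
\item[(iii)] $\mu^*=\mu-u^sv$ is positive and has property {\rm(M)} at every point of $D$.
\item[(iv)] $u(\cdot,0)$ and $\mu^*(\cdot,0)$ are strictly decreasing on $(0,\sigma_\Omega]$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
\noindent{\bf Step 1 (Values at $\theta=0$).} Take $\tau_0$ large, and put $\sigma_0=e^{-\tau_0}$ and $\lambda_0=\lambda(\tau_0)$. Compose the solution of Lemma \ref{inner} with $(\sigma,\theta)\mapsto(\sigma_0\sigma,\sigma_0\theta)$. This preserves \eqref{q} and multiplies $\mu$ by $\sigma_0$. Let $\ell=\log u$. By \eqref{lambda} and \eqref{asym}, on $[1,2]\times\{0\}$ and as $\tau_0\to\infty$,
\begin{gather*}
-\ell_\sigma\asymp\lambda_0,\qquad|\ell_{\sigma\sigma}|+|v_\sigma|+|v_{\sigma\sigma}|\le C\lambda_0,\qquad\mu_\sigma<0,\\
\mu/\lambda_0\to\infty,\qquad(v-v_*)/\lambda_0\to\infty.
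\end{gather*}
We keep the solution for $\sigma\le1$ and extend it to $\sigma\le3$.

Let $\varphi$ solve $\Delta\varphi=\varphi$ on $[1,3]$, with $\varphi(3)=1$ and $\varphi'(3)=0$. Then $\varphi>0$ and $\varphi'<0$ on $[1,3)$. Choose smooth nonincreasing cutoffs $\zeta$ and $\zeta_1$, with $\zeta=1$ on $[1,\frac32]$, $\zeta=0$ on $[2,3]$, $\zeta_1=1$ near $1$, and $\zeta_1=0$ on $[\frac32,3]$. For a large constant $B$, define on $[1,3]$
\begin{align*}
\ell_0'&=\zeta\ell_\sigma+(1-\zeta)\lambda_0\varphi',&V_0'&=\zeta v_\sigma+(1-\zeta)\lambda_0\varphi',\\
g_0&=\zeta\mu+(1-\zeta)\lambda_0(\varphi+B),&g_1&=\zeta_1\mu_\theta,\\
V_1&=g_0-\Delta V_0,&V_2&=g_1-\Delta V_1.
\end{align*}
Here the old functions are evaluated at $\theta=0$, and $\ell_0(1)=\ell(1,0)$, $V_0(1)=v(1,0)$. On $[2,3]$ we have $V_0'=\ell_0'$, $V_1=B\lambda_0$ and $V_2=0$.

\medskip\noindent{\bf Step 2 (The extension).} Let $q_0$ solve $q_0+\sigma q_0'/\nu=e^{\ell_0}$ with $q_0(1)=q(1,0)$. Let $\hat v=V_0+V_1\theta+V_2\theta^2/2$. Determine $q_1,q_2,q_3$ recursively so that $\sum_{j\le3}q_j\theta^j$ and $\hat v$ satisfy \eqref{q} up to $O(\theta^3)$. Near $\sigma=1$, the $q_j$ are the Taylor coefficients of the old $q$. On $[2,3]$, $q_1=q_2=q_3=0$.

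Define the new $q$ as $\sum_{j\le3}q_j\theta^j$ plus $\zeta_1$ times the $O(\theta^4)$ Taylor remainder of the old $q$. For small $\theta$, define $u$ and $v$ by \eqref{q}, keeping the old values of $v(1,\theta)$. This is a smooth extension, and it solves the first equation exactly. It satisfies
$$u(\cdot,0)=e^{\ell_0},\qquad v=\hat v+O(\theta^3),\qquad\mu=g_0+g_1\theta+O(\theta^2).$$
For $\sigma\in[2,3]$ we have $u=e^{\ell_0}$ and $v=\ell_0+\gamma(\theta)$, where $\gamma'(0)=B\lambda_0$ and $\gamma''(0)=0$. In particular, the Neumann conditions hold at $\sigma=3$.

\medskip\noindent{\bf Step 3 (Signs).} We fix $B$ first and then take $\tau_0$ so large that the old $\mu$ exceeds $\lambda_0(\varphi+B)$ on $[1,2]\times\{0\}$. Then $g_0\ge B\lambda_0$ and $V_1\ge(B-C)\lambda_0$, with $C$ independent of $B$. Also $\ell_0'<0$ and $g_0'<0$ on $[1,3)$, and $v_*<V_0<\varepsilon$.

At $\theta=0$, the first equation gives
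$$-\ell_\theta=\Delta(\ell_0-V_0)+\sigma\ell_0'(\ell_0'-V_0').$$
This is $O(\lambda_0)$ on $[1,2]$, independently of $B$, and zero on $[2,3]$. For large $B$ we conclude that $J(\ell)=\ell_0'V_1-\ell_\theta V_0'<0$ on $[1,3)$.

Next, $J(\mu)=g_0'V_1-g_1V_0'$. On $[\frac32,3)$ it equals $g_0'V_1<0$. On $[1,\frac32]$ it is a convex combination of $g_0'V_1$ and the old $J(\mu)$, so it is again negative. Thus $\mu$ has property (M) on $[1,3)\times\{0\}$.

Near $(3,0)$ the map $(u,v)$ is injective, and
$$\mu=\lambda_0\varphi+\gamma'(\theta)=\log u+\text{const}+\gamma'\big(\gamma^{-1}(v-\log u)\big).$$
The $u$-derivative of the last expression is $1/u$ at $\theta=0$. So (M) also holds at $(3,0)$.

\medskip\noindent{\bf Step 4 (Normalization).} Fix a small $\kappa\in(0,\sigma_0]$. By compactness, $\mu-\kappa u^sv$ is positive and has property (M) on $[1,3]\times\{0\}$. It is strictly decreasing there, because $|\ell_0'|+|V_0'|$ is bounded by a multiple of $-g_0'$. Positivity, (M) and the bounds on $v$ persist for small $\theta$. For $\sigma\le1$, the same properties follow from Lemma \ref{inner}.

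Finally, dilate $(\sigma,\theta)$ so that $3$ becomes $\sigma_\Omega$. This multiplies $\mu$ and $\kappa$ by the same constant. Since the first equation is linear in $u$, we may then replace $u$ by $\kappa^{1/s}u$.
\end{proof}

\subsection{Proof of Theorem \ref{B}}

It remains to write $\mu^*$ as $k(u,v)v$.

\medskip\noindent{\bf Step 1 (Global ordering).} We claim that, if $\theta_0$ is small, any two distinct points $P,P'\in D$ with $v(P)=v(P')$ satisfy
\begin{equation}\label{order}
\big(u(P)-u(P')\big)\big(\mu^*(P)-\mu^*(P')\big)>0.
\end{equation}
Otherwise, letting $\theta_0\to0$, we find pairs violating \eqref{order} that converge to points $(\sigma,0)$ and $(\sigma',0)$. The case $\sigma\ne\sigma'$ is excluded by Lemma \ref{outer}(iv), since $u$ and $\mu^*$ tend to infinity at the origin. The case $\sigma=\sigma'>0$ is excluded by (M). The case $\sigma=\sigma'=0$ is excluded by Lemma \ref{inner}(iii).

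In particular, the map $(u,v)$ is injective on $D$. It is also proper, so it is a homeomorphism onto a closed set $\Sigma\subset(0,\infty)\times(v_*,\infty)$. Join the local functions given by (M) with a partition of unity. We obtain a smooth function $G$ near $\Sigma$ such that $\mu^*=G(u,v)$. Since the local functions agree on $\Sigma$, we have $\partial_uG>0$ on $\Sigma$.

\medskip\noindent{\bf Step 2 (Monotone extension).} For $b>v_*$, the slice $\Sigma_b=\{r:(r,b)\in\Sigma\}$ is compact. Any neighborhood of it contains $\Sigma_{b'}$ for all $b'$ near $b$. If $\Sigma_b$ is empty, let $G^b=0$. Otherwise set
$$u_b=\min\Sigma_b,\qquad M_b=\max_{\Sigma_b}G(\cdot,b).$$
By \eqref{order} and compactness, $G(\cdot,b)$ is strictly increasing, with positive derivative and values in $(0,2M_b)$, on a neighborhood $I_b\subset(u_b/2,\infty)$ of $\Sigma_b$. We take $I_b$ to be a finite union of compact intervals. Extend $G(\cdot,b)$ from $I_b$ to a smooth nondecreasing function $g\le2M_b$ that vanishes on $[0,u_b/2]$. Let $\zeta$ be a cutoff supported in the interior of $I_b$ and equal to $1$ near $\Sigma_b$, and put
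$$G^b(u,v)=g(u)+\zeta(u)\big(G(u,v)-G(u,b)\big).$$
For $v$ in a small interval around $b$, this function is nondecreasing in $u$, equals $G$ on $\Sigma$, and satisfies
\begin{equation}\label{Gb}
0\le G^b\le2M_b\,1_{\{u\ge u_b/2\}}.
\end{equation}
We choose these intervals inside $\{|v-b|<(b-v_*)/2\}$, and join the $G^b$ by a locally finite partition of unity in $v\in(v_*,\infty)$. The result $\overline G$ is smooth, nondecreasing in $u$, and equal to $G$ on $\Sigma$.

Since $u_b\to\infty$ as $b\downarrow v_*$, the function $\overline G$ vanishes near every point of the line $v=v_*$. Therefore $k=\overline G/v$, extended by zero to $v\le v_*$, is smooth on $[0,\infty)^2$.

\medskip\noindent{\bf Step 3 (Growth).} For $b$ close to $v_*$, the set $\{v=b\}$ lies on one graph of Lemma \ref{inner}(iii). On this graph, the original variable $\tau$ stays in an interval $[\tau_b,2\tau_b]$. By \eqref{asym} and \eqref{Phi},
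$$M_b\le Ce^{2\tau_b},\qquad u_b\ge C^{-1}e^{\psi(\tau_b)},\qquad\text{and hence}\quad M_b\le C\Phi(u_b/2).$$
For the other values of $b$, $M_b$ is uniformly bounded. Thus \eqref{Gb} gives $k\le C\Phi(u)$. Also $u^s\le C\Phi(u)$, so $K=u^s+k$ satisfies \eqref{growth}.

Take $T=\theta_0$. The pair $(u,v)$ is smooth in $x$, because it is smooth in $\sigma=|x|^2/4$. It solves \eqref{P} with $f=0$, and its initial data are its values at $\theta=\theta_0$. Near $(t,x)=(T,0)$ we have $v\to v_*$ and $u\asymp e^{\psi(\tau)}$, where $e^{\psi(\tau)}\to\infty$ and $e^{\psi(\tau)}\le\tau$. All the assertions follow. \hfill$\blacksquare$

\section{Blow-up by a small control}\label{S5}

In this section we prove Theorem \ref{C}. Fix $x_*\in\Omega_c$ and use the notation of Section \ref{S2} with the pole $(T,x_*)$. We keep $\nu$, $\chi$ and $[\,\cdot\,]$ from Section \ref{S4}, but now set
$$\tau=-\log\theta,\qquad z=\frac{|x-x_*|^2}{4\theta},\qquad L=\frac14\log\tau,\qquad H_0=(4\pi\theta)^{-\nu}e^{-z}.$$
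Recall that, for points in a compact subset of $\Omega$, the difference between $\mathcal H$ and the Euclidean heat kernel is smooth up to time zero.

\medskip\noindent{\bf Step 1 (The control).} Take a nonnegative, nonzero $\zeta\in C_c^\infty(0,1)$ and a large $\tau_0$. Let $f=0$ for $\tau\le\tau_0$. For $\tau>\tau_0$, let
$$f=-\chi(\tau-\tau_0)\frac{A(\tau)}\theta\,\zeta(z-L),\qquad A(\tau)=\frac1{[\zeta(\cdot-L)]\,\tau\log^2\tau}\le C\tau^{-3/4}.$$
Then
\begin{equation}\label{cost}
\theta\int_\Omega|f|H_0\,dx=\frac{\chi(\tau-\tau_0)}{\tau\log^2\tau}.
\end{equation}
For large $\tau_0$, the spatial support of $f$ lies in a fixed compact subset of $\Omega_c$. On the support of $f$,
\begin{equation}\label{gain}
H_0\ge1,\qquad\theta\Delta H=(z-\nu)H_0+O(1)\ge\tfrac12LH_0.
\end{equation}
Since $3(\nu+1)/4\ge9/8$, we also have
$$\int_0^T\!\!\int_\Omega|f|^{\nu+1}dx\,dt\le C\int_{\tau_0}^\infty\tau^{-3(\nu+1)/4}L^\nu\,d\tau\to0\quad\text{as }\tau_0\to\infty.$$
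We fix $\tau_0$ so that $\|f\|_{L^{\nu+1}}\le\varepsilon$ and $t_0=T-e^{-\tau_0}>0$.

\medskip\noindent{\bf Step 2 (The signal is not exhausted).} We claim that $\int_{t_0}^tP_{t-t'}|f(t')|\,dt'$ is bounded on the support of $f$. Let $(t,x)$ and $(t',x')$ be points of this support, and use primes for the variables at the second point.

The times with $\tau-\sqrt\tau\le\tau'\le\tau$ contribute at most $C\tau^{1/2}\tau^{-3/4}$. For earlier times, $\theta/\theta'\le e^{-\sqrt\tau}$, and so
$$\frac{|x-x'|^2}{4(t-t')}\ge z'-2(L+1)\sqrt{\theta/\theta'}\ge z'-C.$$
Hence $\mathcal H(t-t',x,x')\le CH_0(t',x')$, and the claim follows from \eqref{cost}.

Suppose now that the conclusion of the theorem fails for some $s$ and some data. By Lemma \ref{local}, the solution then exists on $[0,T)$ and $u$ is bounded. We have
$$(\partial_t-\Delta)\log v\ge-u^s-|f|,\qquad\min_{\overline\Omega}v(t_0)>0.$$
By comparison and the claim, $v\ge c_0>0$ on the support of $f$.

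\medskip\noindent{\bf Step 3 (Growth of the density).} Let $\mu=(u^s+|f|)v$. By \eqref{rules}, $\av v'=-\av\mu$ and $\av{v^2}'\le-2\|\nabla v\|^2$. So $\av\mu$ and $\|\nabla v\|^2$ are integrable on $(t_0,T)$. The first equation gives
$$(\partial_t-\Delta)\log u=|\nabla\log u|^2-\nabla\log u\cdot\nabla v-\Delta v\ge-\tfrac14|\nabla v|^2-\Delta v.$$
Moreover, $-\av{\Delta v}=-\int_\Omega v\Delta H\,dx$ has time derivative $\int_\Omega\mu\Delta H\,dx$. Integrating twice, we obtain
$$\av{\log u}(t)\ge-C+\int_{t_0}^t(t-t')\int_\Omega\mu\,\Delta H\,dx\,dt'.$$
By Lemma \ref{LY}, $\Delta H\ge-CH/\theta$. Thus the negative part of $\Delta H$ contributes at least $-C\int_{t_0}^T\av\mu\,dt$, which is finite. For the positive part, we use monotone convergence, \eqref{cost} and \eqref{gain}. As $t\uparrow T$, its contribution tends to
$$\int_{t_0}^T\theta\int_\Omega\mu(\Delta H)_+\,dx\,dt\ge\frac{c_0}8\int_{\tau_0+1}^\infty\frac{d\tau}{\tau\log\tau}=\infty.$$
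Hence $\av{\log u}(t)\to\infty$, which contradicts the boundedness of $u$. \hfill$\blacksquare$

\end{document}
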